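# A Short Proof of the Minimax Regret for Parametric Markdown Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts non-increasing prices for $n$ rounds while learning a demand function from a known family. Jia, Li and Ravi (2023) determined the minimax regret in terms of the family's *crossing number* $k$: it is $\Theta(\log^2 n)$ for $k=0$ and $\tilde\Theta(n^{k/(k+1)})$ for $k\ge1$. We give a short, self-contained proof that treats all $k$ alike. The upper bounds come from one rule: in phase $j$, post the largest plausible optimal price minus a discount $jh$, and hold it for $2^j$ rounds. For a suitable $h$, this rule has regret $O(n^{k/(k+1)}\log^2 n)$ for every $k\ge 0$. The lower bounds come from one application of the Cauchy–Schwarz inequality. We add no assumptions, and we also recover the refined rates for revenue functions that are flat at the optimum.

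## 1. Introduction

A seller who cannot raise prices pays for a mistaken discount during the rest of the season. Yet cutting the price is her only way to see demand at another point of the curve. *Markdown pricing* asks how much revenue this conflict costs when demand is unknown.

For parametric demand the answer is due to Jia, Li and Ravi (2023), henceforth JLR. They grade a family of demand functions by its crossing number and find the optimal regret at each grade; see Table 1.

| Crossing number | Upper bound, every family | Lower bound, some family |
|---|---|---|
| $k=0$ | $O(\log^2 n)$ (Theorem 1) | $\Omega(\log^2 n)$ (Theorem 2) |
| $1\le k<\infty$ | $\tilde O(n^{k/(k+1)})$ (Theorem 3) | $\Omega(n^{k/(k+1)})$ (Theorem 4) |

*Table 1. The main result of JLR, and where each part is reproved below.*

Each entry has its own argument in JLR. For $k=0$, they analyze a policy through nested confidence intervals. For $k\ge1$, a second policy samples a grid of prices in each phase, branches three ways, and stops exploring at a random time. Its exploration and exploitation are bounded separately. This suggests a first question.

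> *Q1) Can one policy, with no branching and no stopping rule, attain every upper bound?*

Their lower bounds turn a policy into a sequential classifier and invoke a sample-size bound attributed to Wald and Wolfowitz (1948). For $k\geq 1$ they also import a reduction to policies that stop changing the price at mid-season. This raises a second question.

> *Q2) Can one elementary inequality at a fixed time give every lower bound?*

We show that both answers are yes.

### 1.1. Our Contributions

The rates are those of JLR. Our contribution is the proof.

1. **One policy.** We keep the parameters consistent with the data, take their largest optimal price, and subtract a discount that grows by $h$ per phase. The discount spreads the prices out, so no exploration grid is needed. It also bounds the overshoot, so no stopping rule is needed. The regret then follows from one estimate on the posted price (Lemma 2). There is no parameter estimator, and no linear program for the phase lengths.
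2. **One inequality.** Lemma 3 says that a policy likely to cut the price early under one demand function has large regret under a similar one. Each lower bound is a substitution into this lemma. No stopping times, classifiers or reductions are used.

Beyond calculus, we use only Hoeffding's inequality and Descartes' rule of signs.

### 1.2. Related Work

The closest work is JLR and its conference version (Jia, Li and Ravi 2022). We know of no proof of Table 1 by other authors. We keep three of their ideas:

- pricing at the largest plausible optimum, which they call *conservatism under uncertainty*;
- for $k=0$, testing round $t$ against an alternative at distance about $\sqrt{(\log n)/t}$;
- for $k\ge1$, using two polynomials that differ by a multiple of $(1-x)^k$.

The nonparametric problem was solved by Chen (2021) and by Jia, Li and Ravi (2021). Chen observes that a monotone policy cannot distinguish two models before it leaves an initial interval on which they agree. We use this observation in Lemma 3. Salem, Gupta and Kamble (2021) study monotone decisions for smooth convex costs.

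Our tools are standard. Phased elimination appears in Even-Dar, Mannor and Mansour (2006), and for structured models in Tirinzoni, Lazaric and Restelli (2020). Forcing a myopic rule to disperse its prices is an idea from unconstrained pricing (den Boer and Zwart 2014, Keskin and Zeevi 2014). The second-moment argument in Lemma 3 is that of the constrained risk inequality of Brown and Low (1996); see also Duchi and Ruan (2021).

## 2. Formulation and Basic Assumptions

There are $n\ge3$ rounds. In round $t$, a *policy* $X$ chooses a price $X_t\in[0,1]$ from past observations and possibly an independent random seed. It then observes a demand $D_t$. Given the past and $X_t$, the law of $D_t$ depends only on $X_t$ and has mean $d(X_t)$. The function $d:[0,1]\to[0,1]$ is an unknown member of a known family $\mathcal F$, and $r(x)=x\,d(x)$ is its revenue function.

**Definition 1 (Markdown policy and regret).** We call $X$ a *markdown policy* if $X_1\ge\dots\ge X_n$. We write
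$$\mathrm{Reg}(X,d)=\mathbb E\sum_{t=1}^n\big(\max r-r(X_t)\big),\qquad \mathrm{Reg}(X,\mathcal F)=\sup_{d\in\mathcal F}\mathrm{Reg}(X,d).$$

The following assumptions of JLR are in force throughout.

**Assumption 1 (Optimal price).** Each revenue function has exactly one maximizer $p^*$, and $r'(p^*)=0$.

**Assumption 2 (Subgaussian noise).** For a known constant $c_{\rm sg}$, the demand $D$ at every price satisfies $\mathbb E\exp(D^2/c_{\rm sg}^2)\le2$.

Let $\bar D$ be the average of $N$ independent demands at price $x$. Hoeffding's inequality (Vershynin 2018, Theorem 2.6.2 and Lemma 2.6.8) gives $\mathbb P(|\bar D-d(x)|>w)\le 2e^{-Nw^2/(2\sigma^2)}$, where $\sigma$ is an absolute constant times $c_{\rm sg}$. In particular,
$$\mathbb P\Big(|\bar D-d(x)|>2\sigma\sqrt{(\log n)/N}\Big)\le 2n^{-2}.\tag{1}$$

Implied constants may depend on the family and on $\sigma$, but not on $n$ or the true demand function. We do not optimize them. The notation $\tilde O$ also hides powers of $\log n$.

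## 3. Crossing Number

We recall the definitions of JLR and extract the consequences we need.

### 3.1. Identifiability and Robust Parametrization

For prices $\mathbf p=(p_0,\dots,p_k)$, the *profile* of $d$ is $\Phi_{\mathbf p}(d)=(d(p_0),\dots,d(p_k))$. The *dispersion* of $\mathbf p$ is $h(\mathbf p)=\min_{i\ne j}|p_i-p_j|$. A family is *$k$-identifiable* if $\Phi_{\mathbf p}$ is injective on it whenever the $k+1$ prices are distinct.

**Definition 2 (Robust parametrization).** Let $\theta\mapsto d(\cdot\,;\theta)$ be a bijection from a compact subset $\Theta$ of a Euclidean space onto $\mathcal F$. Regard $p^*$ and $\Phi_{\mathbf p}$ as functions of $\theta$. The parametrization is *robust of order $k$* if $d(x;\theta)$ is twice continuously differentiable and there are constants $c^*,c_1,c_2>0$ such that $|p^*(\theta)-p^*(\theta')|\le c^*\|\theta-\theta'\|_1$ always, and
$$\|\theta-\theta'\|_1\le c_2\,h(\mathbf p)^{-k}\,\|\Phi_{\mathbf p}(\theta)-\Phi_{\mathbf p}(\theta')\|_1\tag{2}$$
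whenever $0<h(\mathbf p)\le c_1$ and $\|\Phi_{\mathbf p}(\theta)-\Phi_{\mathbf p}(\theta')\|_1\le c_1$. For $k=0$, every mention of $h(\mathbf p)$ is dropped.

**Definition 3 (Crossing number).** A family is *$k$-crossing* if $k$ is the least nonnegative integer for which it is $k$-identifiable and has a robust parametrization of order $k$.

The dimension of $\Theta$ plays no role here. Our upper bounds allow any dimension, and our lower bounds use a scalar parameter.

The next lemma restates (2) without its two smallness conditions. It is proved in Appendix A.

**Lemma 1 (Separated prices locate the optimum).** Every $k$-crossing family has constants $K\in\mathbb N$ and $C_1>0$ with the following property. Let $0<h\le1$, and take $K$ prices that are pairwise at least $h$ apart. If $|d(x;\theta)-d(x;\theta')|\le\varepsilon$ at each of them, then
$$|p^*(\theta)-p^*(\theta')|\le C_1h^{-k}\varepsilon.$$

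### 3.2. Sensitivity

**Definition 4 (Sensitivity).** For $s\ge2$, we call a family *$s$-sensitive* if there is a constant $c_s$ such that all its revenue functions satisfy
$$r(p^*)-r(x)\le c_s|x-p^*|^s\qquad\text{for all }x\in[0,1].\tag{3}$$

JLR require more, including $r'(p^*)=\dots=r^{(s-1)}(p^*)=0$ and a uniform bound on $r^{(s)}$. These conditions imply (3) by Taylor's theorem. Likewise, every $k$-crossing family satisfies (3) with $s=2$, because $r'(p^*)=0$ and $r''$ is bounded on the compact set $[0,1]\times\Theta$.

## 4. Zero-crossing Family

When $k=0$, a single price identifies the demand function. For such well-separated families, an unconstrained seller can achieve regret $O(\log n)$ (Broder and Rusmevichientong 2012). The following markdown policy loses only one more logarithm.

> **Algorithm 1. Discounted Elimination, $\mathrm{DE}(h)$, for $0<h\le 1$.**
>
> Set $\Theta_1=\Theta$ and $w_j=2\sigma\sqrt{2^{-j}\log n}$. For $j=1,2,\dots$, until the horizon ends:
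>
> 1. Let $U_j=\max\{p^*(\theta):\theta\in\Theta_j\}$. Post $P_j=\max\{U_j-jh,\,0\}$ for $2^j$ rounds, and let $\bar D_j$ be the average demand.
> 2. Set $\Theta_{j+1}=\{\theta\in\Theta_j:\ |d(P_j;\theta)-\bar D_j|\le w_j\}$.

The sets $\Theta_j$ are compact, so the maximum exists, with the convention $\max\emptyset=0$. They are also nested, so $U_j$ and $P_j$ never increase. Thus DE is a markdown policy on every sample path.

**Theorem 1 (Upper bound, $k=0$).** For every $0$-crossing family $\mathcal F$,
$$\mathrm{Reg}\big(\mathrm{DE}(n^{-1/2}),\mathcal F\big)=O(\log^2n).$$
If $\mathcal F$ is $s$-sensitive with $s>2$, the same policy has regret $O(\log n)$.

For $s=2$ the second logarithm cannot be removed.

**Theorem 2 (Lower bound, $k=0$).** There is a $0$-crossing family $\mathcal F$ of linear demand functions such that every markdown policy $X$ has $\mathrm{Reg}(X,\mathcal F)=\Omega(\log^2n)$.

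Informally, an early overshoot costs a power of $n$, so a good policy must make it polynomially unlikely. This forces a safety margin of order $\sqrt{(\log n)/t}$ in round $t$, and the squared margins sum to order $\log^2n$. The proofs are in Appendices B and C.

## 5. Finite-crossing Family

For $k\ge1$ the seller must observe demand at several distinct prices.

### 5.1. The Role of the Discount

We use Algorithm 1 unchanged. Since $U_j$ never increases, successive positive prices differ by at least $h$. The last $K$ phases therefore supply the separated prices required by Lemma 1, and each of them is at least a constant fraction as long as the current phase. Moreover, as long as the true parameter survives, the price in phase $j$ is at most $jh$ below the optimum.

### 5.2. Regret Analysis

**Proposition 1 (Regret for any discount).** Let $\mathcal F$ be $k$-crossing and $s$-sensitive, with $k\ge0$. Uniformly in $0<h\le1$,
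$$\mathrm{Reg}(\mathrm{DE}(h),\mathcal F)=\begin{cases}O\big(n(h\log n)^2+h^{-2k}\log^2n\big),&s=2,\\[2pt] O\big(n(h\log n)^s+h^{-2k}\log n\big),&s>2.\end{cases}$$

The first term pays for the discount and the second for learning. Setting $k=0$ and $h=n^{-1/2}$ proves Theorem 1. Setting $nh^s=h^{-2k}$ proves the following.

**Theorem 3 (Upper bound, $k\geq 1$).** Let $\mathcal F$ be $k$-crossing and $s$-sensitive, and let $h=n^{-1/(2k+s)}$. Then
$$\mathrm{Reg}(\mathrm{DE}(h),\mathcal F)=O\big(n^{2k/(2k+s)}\log^sn\big).$$
In particular, taking $s=2$, every $k$-crossing family admits regret $O(n^{k/(k+1)}\log^2n)$.

For a policy with $m$ exploration phases, JLR obtain the exponent
$$\rho=\frac{1+Gk}{q^m+G(k+1)},\qquad\text{where } q=\frac s2\ \text{ and }\ G=1+q+\dots+q^{m-1}.\tag{4}$$
The denominator equals $1+G(k+q)$, so $\rho>k/(k+q)=2k/(2k+s)$, with equality in the limit $m\to\infty$. Theorem 3 therefore attains all of their rates. Appendix B.2 shows that the same reasoning also covers their own two policies.

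### 5.3. Lower Bound

**Theorem 4 (Lower bound, $k\ge1$).** For every $k\ge1$ there is a $k$-crossing family $\mathcal F$ of decreasing polynomials of degree at most $k$ such that every markdown policy $X$ has $\mathrm{Reg}(X,\mathcal F)=\Omega(n^{k/(k+1)})$.

We use two demand functions that differ by $O(\delta^k)$ on $[1-\delta,1]$. Price $1$ is optimal for the first and far from optimal for the second. Leaving the interval early costs about $n\delta^2$ under the first. Staying long enough to tell them apart costs about $\delta^{-2k}$ under the second. Appendix C makes this precise.

## Appendix A. Omitted Proof in Section 3

**Proof of Lemma 1.** Take $K=k+1+\lceil1/c_1\rceil$ and $C_1=(k+1)\max\{1/c_1,\,c^*c_2\}$. If $(k+1)\varepsilon>c_1$, the claimed bound exceeds $1$ and is trivial. So assume $(k+1)\varepsilon\le c_1$.

If $k=0$, let $\mathbf p$ be any one of the prices. If $k\ge1$, the $K-1$ gaps between neighboring prices sum to at most $1$, so some gap is at most $c_1$. Let $\mathbf p$ consist of $k+1$ of the prices, including both ends of that gap. Then $h\le h(\mathbf p)\le c_1$. In either case (2) applies and gives
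$$|p^*(\theta)-p^*(\theta')|\le c^*\|\theta-\theta'\|_1\le c^*c_2h^{-k}(k+1)\varepsilon.\qquad\square$$

## Appendix B. Details of the Upper Bounds

Let $\theta^*$ be the true parameter, and write $p^*=p^*(\theta^*)$.

### B.1. Proof of Proposition 1

The policy has $J\le\log_2(n+1)$ phases. Let $\mathcal E$ be the event that $|\bar D_j-d(P_j;\theta^*)|\le w_j$ in every completed phase. Applying (1) conditionally on the history before each phase gives $\mathbb P(\mathcal E^c)\le2Jn^{-2}$.

**Lemma 2 (The price tracks the optimum).** There is a constant $C_2$ such that, on $\mathcal E$, every phase $j$ satisfies
$$-jh\ \le\ P_j-p^*\ \le\ \min\{1,\,C_2h^{-k}w_j\}.$$

*Proof.* On $\mathcal E$ the parameter $\theta^*$ is never eliminated. Hence $U_j\ge p^*$, which gives the left inequality.

Clearly $P_j-p^*\le 1$. The right inequality is trivial if $P_j=0$. It is also trivial for $j\le K$ once $C_2\ge2^{K/2}/(2\sigma)$, because the minimum is then $1$.

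Suppose that $j>K$ and $P_j>0$. Then $P_i=U_i-ih$ for all $i\le j$, so the prices $P_{j-K},\dots,P_{j-1}$ are pairwise at least $h$ apart. Any $\theta\in\Theta_j$ has passed the same tests as $\theta^*$, so at each of these prices
$$|d(P_i;\theta)-d(P_i;\theta^*)|\le2w_i\le2^{1+K/2}w_j.$$
Lemma 1 now gives $P_j\le U_j\le p^*+2^{1+K/2}C_1h^{-k}w_j$. $\square$

Put $A=h^{-2k}\log n$, so that $h^{-k}w_j=2\sigma\sqrt{A/2^j}$. The event $\mathcal E^c$ contributes at most $2J/n\le2$ to the regret. Phase $j$ lasts at most $2^j$ rounds, so Lemma 2 and (3) give
$$\mathrm{Reg}(\mathrm{DE}(h),\mathcal F)\le2+O\Big(n(Jh)^s+\sum_{j=1}^J2^j\min\big\{1,(A/2^j)^{s/2}\big\}\Big).$$
If $s=2$, each summand is at most $A$, so the sum is $O(A\log n)$. If $s>2$, the summands with $2^j\le A$ total at most $2A$. The others equal $A(A/2^j)^{s/2-1}$ and form a geometric series with sum $O(A)$. This proves Proposition 1, and with it Theorems 1 and 3. $\square$

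### B.2. The Policies of JLR

This subsection is not needed for Theorems 1–4. JLR state their upper bounds for two specific policies, *Cautious Myopic* (CM) and *Iterative Cautious Myopic* (ICM). A two-sided estimate like Lemma 2 gives these statements as well.

Both policies use $m=O(\log n)$ phases with sample sizes $n_1<\dots<n_m$, and start at $P_1=1$. Phase $j$ has three steps.

1. Post each of $P_j,P_j-h,\dots,P_j-kh$ for $n_j$ rounds, and fit a parameter $\hat\theta_j$.
2. Let $L_j$ and $U_j$ be the least and greatest optimal prices of parameters within $v_j=Ch^{-k}\sqrt{(\log n)/n_j}$ of $\hat\theta_j$.
3. Move to $P_{j+1}=\min\{P_j-kh,\,U_j\}$.

The price is frozen after phase $m$, and ICM freezes it earlier if $P_j-kh<L_j$. This follows JLR's prose description, since their pseudocode reverses one inequality. We fix three conventions. The fit $\hat\theta_j$ has the profile nearest in $\ell_1$ to the sample means. The constant $C$ is sufficiently large. A price that would be negative is frozen at $0$.

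**Proposition 2 (Regret of CM and ICM).** Let $\mathcal F$ be $k$-crossing and $s$-sensitive. For $k=0$, CM with $n_j=\lceil9^j\log n\rceil$, run until the horizon ends, satisfies the bounds of Theorem 1. For $k\ge1$, ICM with suitable $h$ and $n_j$ has regret $\tilde O(n^\rho)$, with $\rho$ as in (4).

*Proof.* Assume $h\le\min\{1,c_1\}$. Outside an event of probability $O(n^{-2}\log n)$, every sample mean is as accurate as in (1). The profiles of $\hat\theta_j$ and $\theta^*$ are then $O(\sqrt{(\log n)/n_j})$ apart. Hence $\|\hat\theta_j-\theta^*\|_1\le v_j$: use (2) if the profiles are within $c_1$, and the boundedness of $\Theta$ otherwise. It follows that $L_j\le p^*\le U_j\le p^*+2c^*v_j$.

Apart from at most $mk$ cuts of size at most $h$, every price cut lands on some $U_j\ge p^*$. So no price is below $p^*-mkh$. Every price after phase $j$ is at most $U_j$, and a price frozen early is at most $p^*$. Writing $n_{m+1}=n$, we conclude from (3) that the regret is
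$$O\Big(n_1+\sum_{j=1}^mn_{j+1}v_j^s+n(mkh)^s\Big).\tag{5}$$

For CM, let $m$ be the first index with $n_m\ge n$. Then (5) is $O(\log n\cdot\sum_{j=0}^m3^{(2-s)j})$, as required.

For ICM, take $h=n^{-(1-\rho)/s}$. This tends to $0$ because $1-\rho\ge q/(1+k+q)$. Set $z_1=\rho$ and $z_{j+1}=qz_j+(k+1)\rho-k$. The sequence $(z_j)$ is monotone, and $z_{m+1}=1>z_1$ by (4), so it increases. With $n_j=\lceil n^{z_j}\rceil+j$ for $j\le m$, every term of (5) is $\tilde O(n^\rho)$. $\square$

## Appendix C. Details of the Lower Bounds

All demands in this appendix are Bernoulli, so Assumption 2 holds. We fix a markdown policy $X$ and write $\mathbb P_d$ for probability under demand function $d$. Given $k\ge0$, put
$$M=2^{k+2},\qquad f_\theta(x)=\frac{2\theta-x}{M}\quad\text{for }\theta\in[\tfrac34,1].$$
Since $xf_\theta(x)=(\theta^2-(x-\theta)^2)/M$, the optimal price is $\theta$, Assumption 1 holds, and price $x$ loses exactly $(x-\theta)^2/M$ per round. Also $\frac1{2M}\le f_\theta\le\frac12$, so $f_\theta(1-f_\theta)\ge\frac1{4M}$.

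### C.1. The Cost of an Early Markdown

**Lemma 3 (Early markdowns are costly).** Let $\theta\in[\frac34,1]$ and $0<\delta\le\frac12$. Let $g$ be a demand function with $|g-f_\theta|\le\varepsilon$ on $[\theta-\delta,1]$. Then for every round $t\le n/2$,
$$\mathrm{Reg}(X,f_\theta)\ \ge\ \frac{n\delta^2}{2M}\;e^{-4Mt\varepsilon^2}\;\mathbb P_g(X_t<\theta-\delta)^2.$$

*Proof.* Write $f=f_\theta$ and $B=\{X_t<\theta-\delta\}$. On $B$, monotonicity keeps the price below $\theta-\delta$ for at least $n/2$ rounds. Hence
$$\mathrm{Reg}(X,f)\ge\frac{n\delta^2}{2M}\,\mathbb P_f(B).$$

Let $\tilde g$ equal $g$ on $[\theta-\delta,1]$ and $f$ elsewhere, so that $|\tilde g-f|\le\varepsilon$ at all prices. On $B^c$, monotonicity places $X_1,\dots,X_t$ in $[\theta-\delta,1]$. Given the seed, each sequence $(D_1,\dots,D_{t-1})$ that leads to $B^c$ is therefore equally likely under $g$ and $\tilde g$. Thus $\mathbb P_g(B)=\mathbb P_{\tilde g}(B)$.

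The likelihood ratio of $\mathbb P_{\tilde g}$ to $\mathbb P_f$ before round $t$ is $\Lambda=\prod_{i<t}\Lambda_i$, where $\Lambda_i=\tilde g(X_i)/f(X_i)$ if $D_i=1$, and $\Lambda_i=(1-\tilde g(X_i))/(1-f(X_i))$ otherwise. Under $\mathbb P_f$, given the past and $X_i=x$, the mean of $\Lambda_i^2$ is
$$1+\frac{(\tilde g(x)-f(x))^2}{f(x)(1-f(x))}\le e^{4M\varepsilon^2}.$$
Successive conditioning gives $\mathbb E_f\Lambda^2\le e^{4Mt\varepsilon^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_g(B)^2=\big(\mathbb E_f[\Lambda\mathbf 1_B]\big)^2\le e^{4Mt\varepsilon^2}\,\mathbb P_f(B).\qquad\square$$

### C.2. Zero-crossing Family

**Proof of Theorem 2.** Here $M=4$. Let $\mathcal F=\{f_\theta:\frac34\le\theta\le1\}$. This family is $0$-crossing, because $p^*(\theta)=\theta$ and $|\theta-\theta'|=2|f_\theta(x)-f_{\theta'}(x)|$ at every price $x$.

Let $n$ be large and $g=f_{3/4}$. For each integer $t\in[\log n,\sqrt n]$, put
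$$\delta_t=\frac18\sqrt{\frac{\log n}t}\le\frac18,\qquad \pi_t=\mathbb P_g\big(X_t<\tfrac34+\delta_t\big).$$
Apply Lemma 3 with $\theta=\frac34+2\delta_t$ and $\delta=\varepsilon=\delta_t$. Since $4Mt\varepsilon^2=\frac14\log n$, we get
$$\mathrm{Reg}(X,\mathcal F)\ge\frac{n\log n}{512\,t}\,n^{-1/4}\,\pi_t^2\ge\frac{n^{1/4}\pi_t^2}{512}.$$
If some $\pi_t\ge\frac12$, this already exceeds $\log^2n$. Otherwise, under $g$, each such round $t$ loses at least $\delta_t^2/4$ with probability at least $\frac12$. Then
$$\mathrm{Reg}(X,g)\ge\sum_{\log n\le t\le\sqrt n}\frac{\log n}{512\,t}=\Omega(\log^2n).\qquad\square$$

### C.3. Finite-crossing Family

Fix $k\ge1$, and let
$$\mathcal F=\{f_1,g\},\qquad g(x)=f_1(x)+\tfrac14(1-x)^k.$$
Both functions are decreasing, with values in $(0,\frac12]$. The revenue of $g$ at price $1-u$ is $\varphi(u)/M$, where
$$\varphi(u)=1-u^2+(2u)^k(1-u).$$
Note that $\varphi(0)=1$, $\varphi(\frac12)=\frac54$ and $\varphi(1)=0$.

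**Lemma 4 (The instance is admissible).** The family $\mathcal F$ satisfies Assumption 1 and is $k$-crossing.

*Proof.* Every maximizer of $\varphi$ on $[0,1]$ is interior, and hence is a zero of $\varphi'$. Two maximizers would give a third positive zero by Rolle's theorem. But $\varphi'$ is a nonzero polynomial with at most three terms, so it has at most two positive zeros by Descartes' rule of signs. This gives Assumption 1.

Parametrize $\mathcal F$ as $f_1(x)+\lambda(1-x)^k/4$ with $\lambda\in\{0,1\}$. Compactness, smoothness and the Lipschitz condition are immediate. Among $k+1$ prices with dispersion $\eta>0$, one is at most $1-\eta$, and there $g-f_1\ge\eta^k/4$. This gives $k$-identifiability, and (2) with $c_2=4$.

Now let $0\le\ell<k$. At the prices $1,1-\eta,\dots,1-\ell\eta$, the two profiles differ by $O(\eta^k)$. In a robust parametrization of order $\ell$, the two distinct parameters would be within $O(\eta^{k-\ell})$ of each other for all small $\eta$, which is impossible. $\square$

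**Proof of Theorem 4.** Put
$$N=n^{k/(k+1)},\qquad t=\lfloor N\rfloor,\qquad \delta=\tfrac12n^{-1/(2k+2)},\qquad \pi=\mathbb P_g(X_t<1-\delta).$$
Take $n$ large enough that $t\le n/2$ and $\delta\le\frac1{16}$. On $[1-\delta,1]$ we have $|g-f_1|\le\varepsilon:=\delta^k/4=1/(M\sqrt N)$. Since $n\delta^2=N/4$ and $4Mt\varepsilon^2\le1$, Lemma 3 with $\theta=1$ gives
$$\mathrm{Reg}(X,f_1)\ge\frac{N\pi^2}{8eM}.$$
Under $g$, with probability $1-\pi$ the first $t$ prices all lie in $[1-\delta,1]$. For $u\le\delta$ we have $\varphi(u)\le1+2u\le\frac98$, whereas $\max\varphi\ge\frac54$. Hence
$$\mathrm{Reg}(X,g)\ge\frac{(1-\pi)\lfloor N\rfloor}{8M}.$$
One of $\pi$ and $1-\pi$ is at least $\frac12$, so $\mathrm{Reg}(X,\mathcal F)=\Omega(n^{k/(k+1)})$. $\square$
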